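\documentclass[10pt]{article}
\usepackage[left=3.5cm, right=3.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*),font=\itshape}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{ZO-LACE: Zeroth-order Multi-Agent Convex Optimization with a Nearly Linear Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that minimize a convex mean of local costs in $d$ variables using only function values. Methods that estimate the diagonal of the Hessian are meant for costs whose Hessian is everywhere within a factor $\kappa$ of a diagonal matrix, which may change from point to point. The published query bounds for such costs are either quadratic in $d$ or polynomial in a global condition number. We propose an algorithm, named ZO-LACE, that needs $\tilde O(\kappa d)$ queries per agent and $\tilde O(\kappa d)$ bits per link. The accuracy and the global condition number enter only through logarithms, and the dependence on $d$ is optimal up to logarithms. The result follows from a theorem for possibly nonsmooth costs: if the terms of $\nabla f(x)^\top(x-x^\star)$ cancel by at most a factor $K$, then $\tilde O(K^2d)$ queries suffice. This is nearly optimal in both $K$ and $d$ for $K\le\sqrt d$. The theorem also gives $\tilde O(d/\eps^2)$ queries for Lipschitz convex optimization in every $\ell_p$ norm. The algorithm draws one coordinate of the gradient with $O(\log d)$ queries, and uses its sign to update a product distribution over the location of the minimizer.
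\end{abstract}

\section{Introduction}

When a cost comes from a simulation or an experiment, it can be evaluated but often not differentiated, and the number of evaluations is the main expense. For general convex costs in $d$ variables this number is now known. High accuracy can be reached with $\tilde O(d^2)$ queries \cite{protasov,lsv}, and nearly as many are necessary for both deterministic \cite{kerger} and randomized \cite{zhang} algorithms. If the cost is $L_1$-smooth and $m$-strongly convex, accelerated zeroth-order (ZO) methods need $\tilde O(d\sqrt{L_1/m})$ queries \cite{ns}. One therefore pays either a second factor $d$ or a power of the condition number.

Curvature information is the usual way to try to avoid both. Maritan and Schenato \cite{jade} observed that $2d+1$ function values give the diagonal of the Hessian together with the gradient. Their multi-agent algorithm ZO-JADE uses it to rescale the coordinates at every iteration. This is appropriate when at each point there is a diagonal matrix $D(x)\succeq0$ with
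\begin{equation}
D(x)\preceq\nabla^2f(x)\preceq\kappa D(x)
\label{eq:diag}
\end{equation}
for a moderate $\kappa$, even though $L_1/m$ may be huge. The experiments in \cite{jade} show large savings, while the analysis concerns exponential stability and gives no explicit rate. This raises a basic question: how many queries are needed under \eqref{eq:diag}?

Answers are available in special cases. If $D$ is constant and known, coordinate descent needs $\tilde O(\kappa d)$ partial derivatives, also in the presence of a separable term \cite{nesterovcd,rt}, and acceleration reduces $\kappa$ to $\sqrt\kappa$ \cite{leesidford}. An unknown constant $D$ can be searched for using gradients \cite{kunstner}. For an exact sum of low-dimensional terms, each with its own subgradient oracle, \cite{dong} obtains a nearly linear oracle complexity with no dependence on conditioning. Other ZO methods assume compressible gradients \cite{zoro}, or estimate the full Hessian to obtain fast local convergence \cite{fedzen}. None of these gives a nearly linear bound for a single black box in which the scale of each coordinate depends on all the others.

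We show that such a bound holds. Under \eqref{eq:diag}, our algorithm ZO-LACE locates the minimizer to relative precision $\rho$ with
\[
O\!\left(\kappa\, d\,\log d\,\log\frac{d\,L_1}{m\,\rho}\right)
\]
queries per agent (Theorem~\ref{thm:diag}). The guarantee is global, the matrices $D(x)$ are unknown, and no limit is placed on how fast they vary. For bounded $\kappa$, the whole optimization costs as much as a polylogarithmic number of iterations of ZO-JADE.

The proof uses only one consequence of \eqref{eq:diag}, namely that the terms of $\nabla f(x)^\top(x-x^\star)$ cancel by at most a factor $K=\sqrt\kappa$. We prove that the query complexity under this weaker condition is $d\min\{d,K^2\}$ up to logarithms. The bound $\tilde O(K^2d)$ is our main result (Theorem~\ref{thm:main}), and the lower bound (Theorem~\ref{thm:lower}) is a reduction to \cite{zhang}. As a by-product, the Euclidean rate $d/\eps^2$ for Lipschitz costs \cite{shamir} extends, up to logarithms, to every norm that is invariant under sign changes (Theorem~\ref{thm:norm}).

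Several ingredients have precedents. The update is a form of continuous exponential weights \cite{hak}, and in one dimension it resembles probabilistic bisection \cite{horstein}. Our cancellation condition is a coordinate-wise analogue of $\delta$-monotonicity \cite{kovalev}. Sampling subgradient coordinates by binary search is used for submodular minimization in \cite{clsw,als}. Our sampler follows the literature on stable sketches and perfect samplers \cite{indyk,jw,pw}. To our knowledge, the new step is to combine these tools into a localization method that keeps a product form and makes a fixed amount of progress per sampled coordinate.

\textit{Notation}: The index $i$ refers to agents and $k$ to coordinates. We write $e_k$ for the canonical vectors, $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. For two densities, $\KL(q\|p)=\int q\ln(q/p)\ge0$. The symbol $O$ hides universal constants, and $\tilde O$ also hides powers of logarithms of the problem parameters. We assume $d\ge2$.

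\section{Problem Formulation}

Each of $n$ agents can evaluate its own cost $f_i:\R^d\to\R$, and the common goal is to solve
\begin{equation}
f(x^\star)=\min_{x\in\R^d}\left\{f(x)\coloneqq\frac1n\sum_{i=1}^nf_i(x)\right\}.
\label{eq:problem}
\end{equation}
Our assumptions concern only the global cost. The local costs are arbitrary.

\begin{assumption}[Convexity]\label{as:convex}
The cost $f$ is convex, has a minimizer $x^\star\in[-R,R]^d$, and is $L_0$-Lipschitz on $\mathcal X=[-4R,4R]^d$. The accuracy parameter satisfies $0<\eps\le L_0R$.
\end{assumption}

The gradient then exists almost everywhere, and $\nabla f(x)^\top(x-x^\star)\ge f(x)-f(x^\star)$. Single terms of this inner product can be negative, in which case the corresponding partial derivative suggests moving away from $x^\star$. The next assumption limits their weight.

\begin{assumption}[Limited cancellation]\label{as:cancel}
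There is $K\ge1$ such that, for almost every $x\in\mathcal X$ with $f(x)>f(x^\star)+\eps$,
\begin{equation}
\sum_{k=1}^d|\partial_kf(x)|\,|x_k-x_k^\star|\le K\,\nabla f(x)^\top(x-x^\star).
\label{eq:cancel}
\end{equation}
\end{assumption}

Nearly diagonal curvature implies this property.

\begin{lemma}\label{lem:hessian}
Let $f(x)=\phi(x)+\sum_k\psi_k(x_k)$ have a minimizer $x^\star$, where $\phi$ is twice continuously differentiable and satisfies \eqref{eq:diag}, and each $\psi_k:\R\to\R$ is convex. Then \eqref{eq:cancel} holds with $K=\sqrt\kappa$ wherever $f$ is differentiable.
\end{lemma}

\begin{proof}
Let $v=x-x^\star$, and let $D\preceq H\preceq\kappa D$ with $D\succeq0$ diagonal. Choose $\tilde v_k=\pm v_k$ so that $\tilde v_k(Hv)_k\ge0$. Then $\tilde v^\top H\tilde v\le\kappa\tilde v^\top D\tilde v=\kappa v^\top Dv\le\kappa v^\top Hv$. By Cauchy--Schwarz,
\[
\sum_k|(Hv)_k||v_k|=\tilde v^\top Hv\le\sqrt\kappa\,v^\top Hv .
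\]
Integrating with $H=\nabla^2\phi(x^\star+tv)$ over $t\in[0,1]$ shows that $a=\nabla\phi(x)-\nabla\phi(x^\star)$ satisfies $\sum_k|a_kv_k|\le\sqrt\kappa\,a^\top v$. By optimality, $-\partial_k\phi(x^\star)$ is a subgradient of $\psi_k$ at $x_k^\star$. Hence $b_k=\psi_k'(x_k)+\partial_k\phi(x^\star)$ satisfies $b_kv_k\ge0$. The claim follows because $\nabla f(x)=a+b$.
\end{proof}

\begin{remark}
Condition \eqref{eq:diag} holds if at every point the Hessian, scaled to have unit diagonal, has condition number at most $\kappa$. It is preserved by translations, by rescaling the coordinates and by sums, so it can be checked agent by agent with different matrices $D_i(x)$. For instance, $\|x\|_p^4$ with $p\ge4$ satisfies it with $\kappa=(p-1)/3$. So does $\|Ax-b\|^4$, with $\kappa$ equal to three times the condition number of $A^\top A$. Sums of such terms, acting on overlapping groups of rescaled variables, have bounded $\kappa$ while the entries of $D(x)$ vary over arbitrarily many orders of magnitude.
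\end{remark}

\begin{assumption}[Communication network]\label{as:network}
The agents exchange messages with their neighbors in a fixed, undirected and connected graph, in which they have selected a rooted spanning tree. They know $R,L_0,\eps,K$ and, as in \cite{fedzen}, share a source of random numbers.
\end{assumption}

\section{Zeroth-order Oracles}\label{sec:oracles}

We first describe how the network evaluates $f$ at a common point $z\in\mathcal X$. Given a resolution $\nu>0$, agent $i$ rounds $(f_i(z)-f_i(0))/\nu$ to the nearest integer $N_i$. These integers are added along the tree, and the root sends the total back. The total has modulus at most $n(4\sqrt dL_0R/\nu+1)$. All additions can therefore be done modulo an integer just above twice this bound, however large the local costs are. Every agent obtains the same number $\tilde f(z)=\frac\nu n\sum_iN_i$, with
\begin{equation}
|\tilde f(z)-(f(z)-f(0))|\le\nu .
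\label{eq:value}
\end{equation}
Once $\tilde f(x)$ is known, one more query gives the estimate
\begin{equation}
\hat\partial f(x;w)\coloneqq\|w\|\,\frac{\tilde f(x+\mu w/\|w\|)-\tilde f(x)}{\mu}
\label{eq:fd}
\end{equation}
of $\nabla f(x)^\top w$, where $\mu>0$ is small.

We use these estimates to draw a coordinate $k$ with probability proportional to $s_k|\partial_kf(x)|$, for given weights $s_k>0$. Fix a binary tree of depth $\lceil\log_2d\rceil$ whose root is the set $\{1,\dots,d\}$, whose leaves are the singletons, and in which each internal node is the disjoint union of its two children. The procedure \textsc{Sample}$(x,s)$ is the following.
\begin{enumerate}
\item Draw independent standard Gaussian variables $\gamma_k$, for all $k$, and $\xi^j_{S,k}$, for all non-root nodes $S$, $k\in S$ and $j\in\{1,2\}$. Set
\[
w_S^j=\sum_{k\in S}\frac{s_k\,\xi^j_{S,k}}{|\gamma_k|}\,e_k .
\]
\item Starting from the root, repeatedly move to the child $S$ with the larger score
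\[
E_S=\big(\hat\partial f(x;w_S^1)^2+\hat\partial f(x;w_S^2)^2\big)^{1/2}.
\]
\item On reaching a leaf $\{k\}$, return $k$ and the sign $\sigma\in\{-1,1\}$ of $\hat\partial f(x;e_k)$.
\end{enumerate}
Ties are broken by any fixed rule. Including $\tilde f(x)$, the procedure uses at most $4\lceil\log_2d\rceil+2$ queries. We call \emph{ideal sampler} the same procedure with $\hat\partial f(x;w)$ replaced by $\nabla f(x)^\top w$.

\begin{lemma}\label{lem:ideal}
Let $g=\nabla f(x)\ne0$ and $W=\sum_ks_k|g_k|$. The ideal sampler returns the pair $(k,\operatorname{sign}g_k)$ with probability exactly $s_k|g_k|/W$.
\end{lemma}

At a randomly perturbed point, finite differences and rounding rarely change the output, even when $f$ is not smooth.

\begin{lemma}\label{lem:fd}
Let Assumption~\ref{as:convex} hold. Given $\eta\in(0,1/4]$, $\zeta\in(0,1)$ and $s_0\in(0,R]$, set
\begin{equation}
B=\frac{24d^2}{\zeta},\qquad
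\theta=\frac{s_0\,\eps}{R^2B^7},\qquad
\mu=\frac{\theta\,\eta\,s_0}{2\sqrt d\,L_0},\qquad
\nu=\frac{\theta\mu}{4}.
\label{eq:precision}
\end{equation}
Fix $c\in[-2R,2R]^d$ and $s\in[s_0,2R]^d$, and let $x=c+\eta\,s\odot U$ with $U$ uniform on $[-1,1]^d$. Run \textsc{Sample}$(x,s)$ and the ideal sampler with the same Gaussian variables, independent of $U$. The probability that $f(x)>f(x^\star)+\eps$ and the two outputs differ is at most $\zeta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sampler}.

\section{Proposed algorithm}

We now present ZO-LACE (LocAlization by Coordinate-wise Exponential weights). For each coordinate it keeps a probability density $p_k$ on $[-2R,2R]$, which describes where $x_k^\star$ is thought to be. The parameters are
\begin{equation}
\delta=\frac1{2K},\quad
\eta=\frac{\delta}{64},\quad
r=\frac{\eps}{\sqrt d\,L_0},\quad
\Phi_0=d\ln\frac{2R}{r},\quad
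T=\left\lceil\frac{\Phi_0}{\eta^2}\right\rceil,
\label{eq:parameters}
\end{equation}
and $\mu,\nu$ are given by \eqref{eq:precision} with $s_0=r/(36\Phi_0)$ and $\zeta=1/(8T)$. Note that $r\le R$ and $\Phi_0\ge2\ln(2\sqrt2)>2$. All agents see the same random numbers and the same values of $\tilde f$, so their local variables coincide and we omit the agent index.

\renewcommand{\thealgorithm}{}
\begin{algorithm}[ht]
\caption{ZO-LACE}
\begin{algorithmic}
\State \textbf{Initialize:} $p_k$ uniform on $[-2R,2R]$ for $k=1,\dots,d$
\For{$t=0,\dots,T-1$}
\State $c_k,s_k\gets$ mean and standard deviation of $p_k$, for $k=1,\dots,d$
\State $x(t)\gets c+\eta\,s\odot U$, with a fresh $U$ uniform on $[-1,1]^d$
\State $(k,\sigma)\gets\textsc{Sample}(x(t),s)$
\State $a(y)\gets\eta\big(\sigma\,(y-x_k(t))+\delta\,|y-x_k(t)|\big)/s_k$
\State $p_k(y)\gets p_k(y)\,e^{-a(y)}/Z$, where $Z=\int p_k(y)e^{-a(y)}dy$
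\EndFor
\State \textbf{Return:} the point $\hat x$ among $x(0),\dots,x(T-1)$ with the smallest $\tilde f$
\end{algorithmic}
\end{algorithm}

The idea is as follows. By \eqref{eq:cancel}, a coordinate drawn proportionally to $|\partial_kf(x)||x_k-x_k^\star|$ indicates on which side $x^\star_k$ lies with probability at least $\frac12+\frac1{2K}$. This suggests running $d$ noisy bisections. The distances $|x_k-x_k^\star|$ are unknown, so the sampler uses the widths $s_k$ in their place. The factor $1/s_k$ in the exponent removes these weights in expectation, and for this reason the widths never need to be accurate.

The linear part of $a$ shifts $p_k$ downhill, and the absolute value makes it narrower. Assumption~\ref{as:cancel} ensures that on average the narrowing takes no more weight from $x^\star$ than the shift gives to it. The widths thus play the role of the diagonal scaling in ZO-JADE, although no second derivative is estimated.

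Since $a$ is convex and piecewise linear, each $p_k$ stays log-concave and piecewise exponential. Its moments have closed forms, and each iteration adds one breakpoint to one density.

\section{Convergence analysis}

We need two one-dimensional facts, proved in Appendix~\ref{app:logconcave}. The first says that every update removes a fixed fraction of the mass, whatever the sign $\sigma$. The second says that a density cannot become very narrow while staying close to a uniform one.

\begin{lemma}\label{lem:logconcave}
Let $p$ be a log-concave density on $\R$ with mean $c$ and standard deviation $s$.
\begin{enumerate}
\item If $0<\delta\le1/2$, $\eta=\delta/64$, $|x-c|\le\eta s$ and $\sigma\in\{-1,1\}$, then
\[
\int p(y)\exp\Big(-\frac\eta s\big(\sigma(y-x)+\delta|y-x|\big)\Big)dy\le1-8\eta^2 .
\]
\item If $q$ is uniform on an interval of length $2r$, then $\KL(q\|p)\ge r/(4s)-2$.
\end{enumerate}
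\end{lemma}

Our main result is the following.

\begin{theorem}[Convergence of ZO-LACE]\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:network}, all agents return the same point $\hat x$, and $f(\hat x)\le f(x^\star)+2\eps$ with probability at least $3/4$. Each agent makes at most
\[
(4\lceil\log_2d\rceil+2)\,T+1=O\!\left(K^2d\,\log d\,\log\frac{d\,L_0R}{\eps}\right)
\]
queries. For each query, every link of the spanning tree carries $O(\log(ndKL_0R/\eps))$ bits.
\end{theorem}

\begin{proof}
The counts of queries and bits follow from Section~\ref{sec:oracles}, because $L_0R/\nu$ is bounded by a fixed polynomial in $d$, $K$ and $L_0R/\eps$. To prove the accuracy claim, we first analyze the run that uses the ideal sampler and then compare it with the actual run.

Let $q_k$ be the uniform density on $[x_k^\star-r,x_k^\star+r]\subseteq[-2R,2R]$. As Lyapunov function we take
\[
\Phi(t)=\sum_{k=1}^d\KL(q_k\|p_k)\ge0,
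\]
evaluated at the start of iteration $t$ of the ideal run. Then $\Phi(0)=\Phi_0$. Let $\tau$ be the first $t<T$ at which
\[
f(x(t))\le f(x^\star)+\eps\qquad\text{or}\qquad\Phi(t)>8\Phi_0,
\]
and let $\tau=T$ if there is no such $t$. Whenever $\Phi(t)\le8\Phi_0$, Lemma~\ref{lem:logconcave}(ii) gives $r/(4s_k)\le8\Phi_0+2\le9\Phi_0$. Since $p_k$ is supported in $[-2R,2R]$, it follows that
\begin{equation}
s_0\le s_k\le2R\qquad\text{for all }k .
\label{eq:widths}
\end{equation}

Condition on the history up to and including $x(t)$, and suppose $t<\tau$. The point $x(t)$ has a density and lies in the interior of $\mathcal X$, so almost surely $g=\nabla f(x(t))$ exists and satisfies \eqref{eq:cancel}. With $v=x(t)-x^\star$, convexity gives
\begin{equation}
g^\top v>\eps=r\sqrt d\,L_0\ge r\|g\|_1 .
\label{eq:gap}
\end{equation}
In particular $g\neq0$. If the sampler returns $(k,\sigma)$, only the $k$-th term of $\Phi$ changes. By Lemma~\ref{lem:logconcave}(i),
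\[
\Phi(t+1)-\Phi(t)=\ln Z+\int q_k(y)a(y)\,dy
\le-8\eta^2+\frac{\eta}{s_k}\big(-\sigma v_k+\delta|v_k|+\delta r\big).
\]
We average over $k$ using Lemma~\ref{lem:ideal}. The widths cancel, and the conditional expectation of the increment is at most
\[
-8\eta^2+\frac\eta W\Big(-g^\top v+\delta\sum_k|g_k||v_k|+\delta r\|g\|_1\Big).
\]
By \eqref{eq:cancel} and \eqref{eq:gap}, the bracket is at most $(-1+\delta K+\delta)\,g^\top v\le0$. The increments before $\tau$ are bounded, thanks to \eqref{eq:widths} and $0\le\Phi(t)\le8\Phi_0$. Summing over $t$ therefore yields
\[
\E\big[\Phi(\tau)+8\eta^2\tau\big]\le\Phi_0 .
\]
If $\tau=T$ or $\Phi(\tau)>8\Phi_0$, the nonnegative variable in brackets is at least $8\Phi_0$. By Markov's inequality this has probability at most $1/8$. Hence, with probability at least $7/8$, we have $\tau<T$ and $f(x(\tau))\le f(x^\star)+\eps$.

Now drive the actual run with the same random variables. The two runs coincide until their samplers first disagree. For each $t$ we apply Lemma~\ref{lem:fd} conditionally on the history before $x(t)$ is drawn, on the event $\Phi(t)\le8\Phi_0$, where \eqref{eq:widths} holds. This shows that the probability that $t<\tau$ and the first disagreement occurs at iteration $t$ is at most $\zeta$. A disagreement before $\tau$ thus has probability at most $T\zeta=1/8$.

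Consequently, with probability at least $3/4$ the actual run visits a point with cost at most $f(x^\star)+\eps$. By \eqref{eq:value}, its output then has cost at most $f(x^\star)+\eps+2\nu$. Finally $\theta\le\eps/R$ and $\mu\le R$, so that $2\nu\le\eps$.
\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}[Nearly diagonal curvature]\label{thm:diag}
Let $f$ be as in Lemma~\ref{lem:hessian}, and let Assumptions~\ref{as:convex} and~\ref{as:network} hold with $K=\sqrt\kappa$. With probability at least $3/4$, ZO-LACE returns a point with $f(\hat x)\le f(x^\star)+2\eps$ after
\[
O\big(\kappa\,d\log d\,\log(dL_0R/\eps)\big)
\]
queries per agent. If moreover $mI\preceq\nabla^2f\preceq L_1I$ and $\rho\in(0,1)$, it achieves $\|\hat x-x^\star\|\le\rho R$ with the same probability after
\[
O\big(\kappa\,d\log d\,\log(dL_1/(m\rho))\big)
\]
queries per agent. In both cases each link carries $\tilde O(\kappa d)$ bits in total.
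\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:hessian} and Theorem~\ref{thm:main}. For the second, take $L_0=5\sqrt dL_1R$ and $\eps=m\rho^2R^2/4$, and use $\frac m2\|\hat x-x^\star\|^2\le f(\hat x)-f(x^\star)$.
\end{proof}

\begin{remark}
Keeping the best output of $j$ independent runs lowers the failure probability to $4^{-j}$. If $K$ is unknown, the agents can try $K=1,2,4,\dots$ and keep the best point seen. The guarantee then holds from the end of the first run with a valid $K$, and the number of queries made up to that time is larger only by a constant factor.
\end{remark}

\begin{remark}
The total communication is small, but it consists of many short messages. The number of sequential exchanges is of the same order as the number of queries, whereas ZO-JADE makes $2d+1$ queries between two exchanges. The theorem also requires function values with inverse polynomial precision, and we have not tried to optimize the constants.
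\end{remark}

\section{Optimality results}

To assess Theorem~\ref{thm:main}, we show that Lipschitz convex optimization is a special case of it. A norm $\|\cdot\|_X$ is called absolute if it is unchanged when coordinates change sign. After rescaling the coordinates we may assume $\|e_k\|_X=1$ for all $k$, and then $\|x\|_\infty\le\|x\|_X\le\|x\|_1$. The next lemma uses the standard radial extension of a convex function.

\begin{lemma}\label{lem:extension}
Let $h$ be convex and $1$-Lipschitz with respect to an absolute norm $\|\cdot\|_X$ on its unit ball, with $h(0)=0$ and minimizer $x^\star$. Define
\[
f(x)=\lambda\,h(x/\lambda)+3(\lambda-1),\qquad\lambda=\lambda(x)=\max\{1,\|x\|_X\}.
\]
Then $f$ is convex and $6$-Lipschitz on $\R^d$ with respect to $\|\cdot\|_X$, it is minimized at $x^\star$, and $h(x/\lambda)\le f(x)$. For $\eps\in(0,1]$ it satisfies Assumption~\ref{as:cancel} with $K=15/\eps$.
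\end{lemma}

\begin{proof}
On the convex set $\{(x,u):u\ge\lambda(x)\}$, the perspective $uh(x/u)$ is jointly convex and $1$-Lipschitz in $x$. It is $2$-Lipschitz in $u$, because for $u'\ge u\ge\lambda(x)$
\[
|u'h(x/u')-uh(x/u)|\le(u'-u)|h(x/u')|+u\|x\|_X\Big(\frac1u-\frac1{u'}\Big)\le2(u'-u).
\]
Hence $f(x)=\min_{u\ge\lambda(x)}\{uh(x/u)+3(u-1)\}$, which is convex. Since $\lambda$ is $1$-Lipschitz, $f$ has Lipschitz constant at most $1+2+3$.

As $h\ge-1$, we have $f(x)\ge h(x/\lambda)+2(\lambda-1)$. Therefore $h(x/\lambda)\le f(x)$ and $x^\star$ minimizes $f$. With $\Delta=f(x)-f(x^\star)$ and $v=x-x^\star$, we also get $\|v\|_X\le\lambda+1\le2+\Delta/2$. Let $g=\nabla f(x)$ and choose $\tilde v_k=\pm v_k$ with $g_k\tilde v_k\ge0$. If $\Delta>\eps$, then
\[
\sum_k|g_k||v_k|=g^\top\tilde v\le6\|v\|_X\le12+3\Delta\le\frac{15}{\eps}\Delta\le\frac{15}\eps\,g^\top v .\qedhere
\]
\end{proof}

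\begin{theorem}[Absolute norms]\label{thm:norm}
Let $h$ be convex and $1$-Lipschitz with respect to a known absolute norm on the unit ball of that norm, and let $\eps\in(0,1]$. With probability at least $3/4$, a point within $2\eps$ of the minimum value can be found from $O(d\,\eps^{-2}\log d\,\log(d/\eps))$ values of $h$.
\end{theorem}

\begin{proof}
Subtract $h(0)$ and apply Theorem~\ref{thm:main} to the function of Lemma~\ref{lem:extension}, with $R=1$ and $L_0=6\sqrt d$. Each value of $f$ costs one value of $h$. Return $\hat x/\lambda(\hat x)$.
\end{proof}

For the $\ell_\infty$ norm, the bounds of \cite{protasov,shamir} are quadratic in $d$. In that norm $\Omega(d)$ queries are necessary at small constant accuracy even if each query returns a full subgradient \cite{ny,bgp}. At constant accuracy, function values are therefore as useful as subgradients up to a factor $\log^2d$.

We now turn to lower bounds. They are stated for a single cost, and they apply to the first agent of any network by taking $f_1=nf$ and $f_i=0$ for $i>1$.

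\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal constants $c_0,K_0,d_0>0$ such that the following holds for $d\ge d_0$. Consider a randomized algorithm that uses at most $N$ exact values and, for every cost in a given class, returns $\hat x$ with $f(\hat x)\le f(x^\star)+2\eps$ with probability at least $3/4$.
\begin{enumerate}
\item For $\eps=1/16$ and the costs $\frac12\|x\|^2-b^\top x$ with $b\in[-1,1]^d$, which have $\kappa=K=1$, it must be $N>d/2$.
\item For $K\ge K_0$ and the costs satisfying Assumptions~\ref{as:convex} and~\ref{as:cancel} with $R=1$, $L_0=6$ and $\eps=15/K$, it must be $N\ge c_0\,dM/\log M$, where $M=\min\{d,K^2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is a standard argument. Draw $b$ from the centered Gaussian law with covariance $I/d$, so that $b\in[-1,1]^d$ with probability tending to one as $d\to\infty$. Each query reveals one linear functional of $b$. Given the random seed and the answers to $N\le d/2$ queries, $b$ is Gaussian with covariance $\Pi/d$, where $\Pi$ is an orthogonal projection of rank at least $d/2$. Success requires $\|\hat x-b\|^2\le1/4$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The success probability is thus at most $\Prob(\chi^2_{\lceil d/2\rceil}\le d/4)$, which tends to zero.

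For (ii) we use the main theorem of \cite{zhang}. It provides universal constants $L,c_1,\alpha_0,d_1>0$ with the following property, for all $d\ge d_1$ and $0<\alpha\le\alpha_0$. A randomized algorithm that finds an $\alpha$-suboptimal point with probability at least $1/2$, for every convex $L$-Lipschitz function on the Euclidean unit ball, needs at least $c_1dM'/\log M'$ exact values, where $M'=\min\{d,\alpha^{-2}\}$.

Given such a function, subtract its value at zero, divide by $L$ and apply Lemma~\ref{lem:extension} with the Euclidean norm and $\eps=15/K$. The resulting cost belongs to the class in (ii). The given algorithm then solves the original problem with $\alpha=30L/K$ using $N+1$ values. For $K_0$ large enough we have $\eps\le1$ and $\alpha\le\alpha_0$. The claim follows since $M'$ and $M$ differ by at most a constant factor.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower}, together with \cite{protasov} when $K^2>d$, determine the worst-case complexity under Assumption~\ref{as:cancel} up to logarithms. For the smaller class \eqref{eq:diag} they settle the dependence on $d$, but not the dependence on $\kappa$. We do not know whether the rate $d\sqrt\kappa$, available for constant $D$, survives when $D$ varies. By Theorem~\ref{thm:lower}(ii), a proof would have to use more than Assumption~\ref{as:cancel}.
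\end{remark}

\section{Conclusion}

We have shown that a convex cost whose Hessian is everywhere within a constant factor of some diagonal matrix can be minimized over a network with a nearly linear number of queries per agent and of bits per link. The global condition number enters only through logarithms. The property that makes this possible is limited cancellation in $\nabla f(x)^\top(x-x^\star)$, under which ZO-LACE is nearly optimal for $K\le\sqrt d$. Open directions include acceleration in $\kappa$, batching the queries into fewer communication rounds, and noisy evaluations.

\appendix

\section{Properties of log-concave densities}\label{app:logconcave}

We use two facts from \cite[Section~5]{lv}. If $u$ is a log-concave real random variable with mean zero and variance one, then its density is at most $1$, and $\Prob(|u|\ge t)\le e^{1-t}$ for all $t\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
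(i) Let $y$ have density $p$, and set $w=(y-x)/s$ and $a=\eta(\sigma w+\delta|w|)$. The variable $w$ is a shift of $(y-c)/s$ by at most $\eta$. Hence $|\E w|\le\eta$, the density of $w$ is at most $1$, and $\Prob(|w|\ge t)\le e^{1+\eta-t}$. The density bound gives $\E|w|\ge\int_0^{1/2}(1-2t)\,dt=1/4$, so
\[
\E a\ge-\eta^2+\eta\delta/4=15\eta^2 .
\]
Moreover $|a|\le\beta|w|$ with $\beta=3\eta/2$. Since $\eta\le1/128$,
\[
\E\big[w^2e^{\beta|w|}\big]\le\int_0^\infty(2t+\beta t^2)e^{\beta t}e^{1+\eta-t}\,dt=\frac{2e^{1+\eta}}{(1-\beta)^3}\le6 .
\]
Using $e^{-a}\le1-a+\frac12a^2e^{|a|}$ we obtain
\[
\E e^{-a}\le1-15\eta^2+\tfrac98\cdot6\,\eta^2\le1-8\eta^2 .
\]

(ii) The set $A=\{y:|y-c|\ge r/2\}$ has $q(A)\ge1/2$ and $p(A)\le e^{1-r/(2s)}$. Relative entropy does not increase when we pass to the partition $\{A,A^c\}$, and the entropy of a binary law is at most $\ln2$. Therefore
\[
\KL(q\|p)\ge q(A)\ln\frac1{p(A)}-\ln2\ge\frac12\Big(\frac r{2s}-1\Big)-\ln2\ge\frac r{4s}-2 .\qedhere
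\]
\end{proof}

\section{Properties of the coordinate sampler}\label{app:sampler}

In this appendix $g=\nabla f(x)$, and $E_S$ denotes the score of the ideal sampler. We write
\[
\omega_k=\frac{s_k^2g_k^2}{\gamma_k^2},\qquad\omega_S=\sum_{k\in S}\omega_k,\qquad\omega=\sum_{k=1}^d\omega_k .
\]

\subsection{Law of the ideal sampler}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Given $\gamma$, the variables $g^\top w_S^j$ are independent centered Gaussians with variances $\omega_S$. The squared scores $E_S^2$ are thus independent exponential variables with means $2\omega_S$. From a node $S$ with $\omega_S>0$, the sampler moves to the child $S'$ with probability $\omega_{S'}/\omega_S$. Multiplying along the path, it reaches $\{k\}$ with probability $\omega_k/\omega$.

It remains to average over $\gamma$. The variable $\gamma_k^{-2}$ has the L\'evy law, with Laplace transform $\E e^{-z\gamma_k^{-2}}=e^{-\sqrt{2z}}$. Setting $b_k=s_k|g_k|$ and differentiating in $z>0$, we get
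\[
\E e^{-z\omega_k}=e^{-b_k\sqrt{2z}},\qquad
\E\big[\omega_ke^{-z\omega_k}\big]=\frac{b_k}{\sqrt{2z}}\,e^{-b_k\sqrt{2z}} .
\]
By Tonelli's theorem and independence,
\[
\E\frac{\omega_k}{\omega}=\int_0^\infty\E\big[\omega_ke^{-z\omega}\big]dz
=\int_0^\infty\frac{b_k}{\sqrt{2z}}\,e^{-W\sqrt{2z}}\,dz=\frac{b_k}{W}.\qedhere
\]
\end{proof}

\subsection{Effect of finite differences}

\begin{proof}[Proof of Lemma~\ref{lem:fd}]
We have $\|x\|_\infty\le5R/2$ and $\mu\le R$, so all query points lie in the interior of $\mathcal X$. Fix a unit vector $e$. By convexity, almost surely
\[
0\le\frac{f(x+\mu e)-f(x)}\mu-\nabla f(x)^\top e\le\nabla f(x+\mu e)^\top e-\nabla f(x)^\top e .
\]
The total variation distance between the laws of $x$ and $x+\mu e$ is at most $\mu\|e\|_1/(2\eta s_0)$, and $|\nabla f^\top e|\le L_0$. The right-hand side therefore has expectation at most $\mu\sqrt dL_0/(\eta s_0)=\theta/2$. Rounding adds an error of at most $2\nu/\mu=\theta/2$. Hence
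\begin{equation}
\E\,\big|\hat\partial f(x;e)-g^\top e\big|\le\theta .
\label{eq:meanerror}
\end{equation}

If $f(x)>f(x^\star)+\eps$, then $\eps<g^\top(x-x^\star)\le4R\|g\|_1$. So $W\ge s_0\eps/(4R)$, that is
\begin{equation}
\theta\le\frac{4W}{RB^7}.
\label{eq:thetaW}
\end{equation}
For each of the following four statements, the probability that $f(x)>f(x^\star)+\eps$ and the statement fails is at most $\zeta/4$.
\begin{enumerate}
\item \emph{For all the vectors $w=w_S^j$ and $w=e_k$, we have $|\hat\partial f(x;w)-g^\top w|\le B\theta\|w\|$.} There are fewer than $5d$ such vectors, and they are independent of $x$. By \eqref{eq:meanerror} and Markov's inequality, the failure probability is at most $5d/B$.
\item \emph{All the variables $\gamma_k$ and $\xi_{S,k}^j$ have modulus in $[1/B,B]$.} There are at most $3d^2$ of them, and each fails with probability at most $2/B$.
\item \emph{At every internal node $S$ with $\omega_S>0$, the ideal scores of the two children differ by more than $\sqrt{\omega_S}/B$.} Given $x$ and $\gamma$, one child $S'$ has $\omega_{S'}\ge\omega_S/2$. Its score is independent of the other one, and has a Rayleigh density bounded by $e^{-1/2}/\sqrt{\omega_{S'}}\le1/\sqrt{\omega_S}$. The total failure probability is at most $2d/B$.
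\item \emph{The coordinate $k$ returned by the ideal sampler has $s_k|g_k|\ge W/B$.} By Lemma~\ref{lem:ideal}, this fails with probability at most $d/B$.
\end{enumerate}

Suppose that $f(x)>f(x^\star)+\eps$ and all four statements hold. Every node $S$ on the path of the ideal sampler contains $k$, so $\sqrt{\omega_S}\ge W/B^2$ by (ii) and (iv). By (iii), each comparison on this path has a margin larger than $W/B^3$.

By (ii) we also have $\|w_S^j\|\le2\sqrt dRB^2$. By (i), each computed score then differs from the ideal one by at most $3\sqrt dRB^3\theta$. Using \eqref{eq:thetaW}, the difference of two scores changes by at most
\[
6\sqrt dRB^3\theta\le\frac{24\sqrt d\,W}{B^4}\le\frac W{B^3}.
\]
The two samplers therefore follow the same path. Finally $|g_k|\ge W/(2RB)>B\theta$, so they also return the same sign.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{protasov} V.~Yu. Protasov, ``Algorithms for approximate calculation of the minimum of a convex function from its values,'' \emph{Mathematical Notes}, vol.~59, 1996.
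\bibitem{lsv} Y.~T. Lee, A.~Sidford, and S.~Vempala, ``Efficient convex optimization with membership oracles,'' in \emph{COLT}, 2018.
\bibitem{kerger} P.~Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
\bibitem{zhang} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin, ``Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization,'' arXiv:2607.16558, 2026.
\bibitem{ns} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, vol.~17, 2017.
\bibitem{jade} A.~Maritan and L.~Schenato, ``ZO-JADE: Zeroth-order curvature-aware multi-agent convex optimization,'' \emph{IEEE Control Systems Letters}, 2023, arXiv:2303.07450.
\bibitem{nesterovcd} Y.~Nesterov, ``Efficiency of coordinate descent methods on huge-scale optimization problems,'' \emph{SIAM Journal on Optimization}, vol.~22, 2012.
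\bibitem{rt} P.~Richt\'arik and M.~Tak\'a\v{c}, ``Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function,'' \emph{Mathematical Programming}, vol.~144, 2014.
\bibitem{leesidford} Y.~T. Lee and A.~Sidford, ``Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems,'' in \emph{FOCS}, 2013.
\bibitem{kunstner} F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey, ``Searching for optimal per-coordinate step-sizes with multidimensional backtracking,'' in \emph{NeurIPS}, 2023.
\bibitem{dong} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' in \emph{NeurIPS}, 2022.
\bibitem{zoro} H.~Cai, D.~McKenzie, W.~Yin, and Z.~Zhang, ``Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling,'' \emph{SIAM Journal on Optimization}, vol.~32, 2022.
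\bibitem{fedzen} A.~Maritan, S.~Dey, and L.~Schenato, ``FedZeN: Towards superlinear zeroth-order federated learning via incremental Hessian estimation,'' arXiv:2309.17174, 2023.
\bibitem{shamir} O.~Shamir, ``An optimal algorithm for bandit and zero-order convex optimization with two-point feedback,'' \emph{Journal of Machine Learning Research}, vol.~18, 2017.
\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.
\bibitem{horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Transactions on Information Theory}, vol.~9, 1963.
\bibitem{kovalev} L.~V. Kovalev, ``Quasiconformal geometry of monotone mappings,'' \emph{Journal of the London Mathematical Society}, vol.~75, 2007.
\bibitem{clsw} D.~Chakrabarty, Y.~T. Lee, A.~Sidford, and S.~C.-W. Wong, ``Subquadratic submodular function minimization,'' in \emph{STOC}, 2017.
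\bibitem{als} B.~Axelrod, Y.~P. Liu, and A.~Sidford, ``Near-optimal approximate discrete and continuous submodular function minimization,'' in \emph{SODA}, 2020.
\bibitem{indyk} P.~Indyk, ``Stable distributions, pseudorandom generators, embeddings, and data stream computation,'' \emph{Journal of the ACM}, vol.~53, 2006.
\bibitem{jw} R.~Jayaram and D.~P. Woodruff, ``Perfect $L_p$ sampling in a data stream,'' in \emph{FOCS}, 2018.
\bibitem{pw} S.~Pettie and D.~Wang, ``Universal perfect samplers for incremental streams,'' in \emph{SODA}, 2025.
\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{bgp} G.~Braun, C.~Guzm\'an, and S.~Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Transactions on Information Theory}, vol.~63, 2017.
\bibitem{lv} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol.~30, 2007.
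\end{thebibliography}

\end{document}
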